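# A Short Proof of Exact Moment Representation under Boundary Hessian Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the exactness theorem of Baldi and Mourrain. Suppose that the constraints of a Polynomial Optimization Problem generate an Archimedean quadratic module and that the Boundary Hessian Conditions hold at every minimizer. Then the Moment Matrix (MoM) relaxations reach the minimum at a finite order, and at high order the truncated optimal functionals are convex combinations of evaluations at the minimizers.

Two explicit polynomial identities reduce the theorem to Putinar's Positivstellensatz for a single strictly positive polynomial. We use no local-global principle, no representation theorem for polynomials with zeros, and no flat extension theorem. Exactness for quadratic modules with zero-dimensional support follows as a special case.

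## 1 Introduction

Fix an objective $f$ and constraints $\mathbf g=\{g_1,\dots,g_s\}$ in $\mathbb R[\mathbf X]=\mathbb R[X_1,\dots,X_n]$. We consider the problem

$$f^*:=\inf\{f(x)\mid x\in S\},\qquad S=\mathcal S(\mathbf g):=\{x\in\mathbb R^n\mid g(x)\ge0\ \ \forall g\in\mathbf g\},\tag{1}$$

and we assume throughout that $S\neq\emptyset$.

Write $\Sigma^2$ for the Sums of Squares (SoS), and $Q=\mathcal Q(\mathbf g)=\Sigma^2+\sum_j\Sigma^2g_j$ for the quadratic module of $\mathbf g$. Its truncation $\mathcal Q_t(\mathbf g)$ consists of the sums in which each summand has degree $\le t$. A quadratic module is *Archimedean* if it contains $R-\|\mathbf X\|^2$ for some $R\ge0$. The *support* of $Q$ is the ideal $\operatorname{supp}Q=Q\cap-Q$. For an ideal $I$, the space $I_t$ is its part of degree $\le t$, and $\sqrt[\mathbb R]{I}=\{h\mid\exists m:\ -h^{2m}\in\Sigma^2+I\}$ is its *real radical*. Vanishing ideals are denoted by $\mathcal I(\cdot)$ and real zero sets by $\mathcal V(\cdot)$.

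Let $\mathcal L_{2d}(\mathbf g)$ be the cone of linear functionals on $\mathbb R[\mathbf X]_{2d}$ that are non-negative on $\mathcal Q_{2d}(\mathbf g)$, and let $\mathcal L^{(1)}_{2d}(\mathbf g)$ be its section $\langle\sigma|1\rangle=1$. The superscript $[t]$ means restriction to degree $\le t$, and $\mathbf e_\xi$ is the evaluation at $\xi$. For Lasserre's *MoM relaxation of order $d$* [Las01] we put

$$f^*_{\mathrm{MoM},d}:=\inf_{\sigma\in\mathcal L^{(1)}_{2d}(\mathbf g)}\langle\sigma|f\rangle,\qquad\mathcal L^{\min}_{2d}(\mathbf g):=\{\sigma\in\mathcal L^{(1)}_{2d}(\mathbf g)\mid\langle\sigma|f\rangle=f^*\}.$$

**Definition 1.1** (MoM Exactness [BM]). The MoM relaxation is *exact* if, for each $t$ and all sufficiently large $d$, we have $f^*_{\mathrm{MoM},d}=f^*$ and every element of $\mathcal L^{\min}_{2d}(\mathbf g)^{[t]}$ is given by a probability measure on $S$.

Baldi and Mourrain [BM, th. 3.3] prove exactness when $Q$ is Archimedean and the Boundary Hessian Conditions (BHC) hold at all minimizers. They also recover the ideal of the minimizers from a generic optimal functional. This is the theorem that we reprove.

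Their proof [BM20] starts from Marshall's representation theorem under BHC [Mar06], [Mar09], and continues with a study of moment cones with zero-dimensional support. Marshall's theorem in turn rests on Scheiderer's local-global principle (see [Sch05]) and on valuation theory. Nie's finite convergence theorem [Nie14] depends on Marshall's theorem too. So does the flat truncation theorem of Huang, Nie and Yuan [HNY23], which develops [Nie13] and allows equations whose ideal is not real radical.

Another approach to certificates with zeros passes through order units and pure states on ideals [BSS12], [KS19]. The recent preprint [Q26], which we know only in part, concerns bounds on the exact SoS order and has SoS matrices among its tools. We prove no bound on the order.

Our argument aims directly at a certificate for

$$f-f^*-\varepsilon\,(p_1^2+\dots+p_\ell^2),\qquad\varepsilon>0,$$

where the $p_j$ generate the ideal $I$ of the minimizers. Such a certificate forces an optimal functional to vanish on every $p_j^2$, and interpolation then identifies the functional. Taylor's formula provides the certificate modulo $I^3$. The main step, Theorem 2.2, removes the error term by two identities. It takes the place of the local-global machinery, and Marshall's representation comes out as a by-product. The structure theorems [BM, th. 2.2, th. 2.5] are not needed, and we do not reprove them.

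Section 2 contains this step and two standard lemmas on moments, with proofs. In Section 3 we deduce exactness under BHC (Section 3.1) and for zero-dimensional supports (Section 3.2). Section 4 gives two examples.

## 2 Certificates and Moments

### 2.1 Removing a cubic error

We quote one Positivstellensatz, the one that already underlies the asymptotic convergence of the relaxations.

**Theorem 2.1** (Putinar [Put93]). *A finitely generated Archimedean quadratic module $M$ contains every polynomial that is strictly positive on $\mathcal S(M)$.*

**Theorem 2.2.** *Let $M$ be a finitely generated Archimedean quadratic module and $S=\mathcal S(M)$. Let $I=(p_1,\dots,p_\ell)$ and $w=p_1^2+\dots+p_\ell^2$. Let $F$ be a polynomial with $F\ge0$ on $S$ and $F>0$ on $S\setminus\mathcal V(I)$. If $F-\varepsilon w\in M+I^3$ for some $\varepsilon>0$, then $F-\varepsilon'w\in M$ for some $\varepsilon'>0$.*

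*Proof.* The set $S$ is compact and $w\in\Sigma^2$. After multiplying all the $p_j$ by a small positive constant, we may therefore assume that $w<1$ on $S$ and that

$$F=q+(\ell+1)w+2\sum_{j,k=1}^{\ell}b_{jk}\,p_jp_k,\qquad q\in M,\quad b_{jk}\in I.$$

Put $b=\sum_{j,k}b_{jk}^2\in I$. Completing squares, and noting that $w-p_k^2\in\Sigma^2$, we get

$$F-(1-b)w=q+\sum_{j,k}(p_j+b_{jk}p_k)^2+\sum_{j,k}b_{jk}^2\,(w-p_k^2)\ \in M.\tag{2}$$

The factor $1-b$ is positive near $\mathcal V(I)$. We now trade it for a factor that is positive on all of $S$. For $N\ge1$, summing a geometric progression gives

$$F-P_N\,w=(1-w)^{2N}\big(F-(1-b)w\big)\ \in M,\tag{3}$$

where

$$P_N:=(1-w)^{2N}(1-b)+F\sum_{i=0}^{2N-1}(1-w)^i.$$

On $S$ we have $P_N\ge(1-w)^{2N}(1-b)+F$, which is positive wherever $b<1$. The remaining set $S\cap\{b\ge1\}$ is compact and disjoint from $\mathcal V(I)$. On it, $F$ and $w$ are bounded below by a positive constant, and so $(1-w)^{2N}(1-b)\to0$ uniformly. Hence $P_N>0$ on $S$ for large $N$.

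By Theorem 2.1, $P_N-\varepsilon'\in M$ for some $\varepsilon'>0$. Adding $(P_N-\varepsilon')w\in M$ to (3) gives $F-\varepsilon'w\in M$. ∎

Comparing $F$ with $w$ is suggested by the role of $w$ as an order unit of $I^2$ in [BSS12] and [KS19]. Damping by high even powers is used in [Schw05], and a truncated geometric series appears in the proof of the Basic Lemma of [KMS05].

### 2.2 From squares to evaluations

Let $\sigma\in(\mathbb R[\mathbf X]_{2d})^*$ be non-negative on squares. For $t\le d$, the *Hankel operator* $H^t_\sigma$ is the operator of the bilinear form $(p,q)\mapsto\langle\sigma|pq\rangle$ on $\mathbb R[\mathbf X]_t$. By the Cauchy–Schwarz inequality,

$$\ker H^t_\sigma=\{p\in\mathbb R[\mathbf X]_t\mid\langle\sigma|p^2\rangle=0\}.\tag{4}$$

The *regularity* $\rho$ of distinct points $\xi_1,\dots,\xi_r\in\mathbb R^n$ is the least integer for which there are $u_1,\dots,u_r\in\mathbb R[\mathbf X]_{\rho-1}$ with $u_i(\xi_j)=\delta_{ij}$. The next two lemmas follow familiar lines; compare [LLR08] and [Nie13].

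**Lemma 2.3.** *Let $I=\mathcal I(\xi_1,\dots,\xi_r)$.*

1. *For $k\ge\rho$, the space $I_k$ is spanned by $I_\rho\cdot\mathbb R[\mathbf X]_{k-\rho}$. In particular $I=(I_\rho)$.*
2. *Let $d>\rho$, and let $\sigma\in(\mathbb R[\mathbf X]_{2d})^*$ be non-negative on squares with $I_\rho\subset\ker H^d_\sigma$. Then $\sigma^{[2d-1]}=\sum_i\langle\sigma|u_i^2\rangle\,\mathbf e_{\xi_i}^{[2d-1]}$.*

*Proof.* 1. Let $k\ge\rho$. Write $p\in I_{k+1}$ as $p(0)+\sum_jX_ja_j$ with $\deg a_j\le k$. Then $a_j':=a_j-\sum_ia_j(\xi_i)u_i\in I_k$ and $p-\sum_jX_ja_j'\in I_\rho$. The claim follows by induction on $k$.

2. If $p\in\ker H^d_\sigma$ and $\deg p\le d-2$, then $\langle\sigma|(X_jp)^2\rangle=\langle\sigma|p\cdot X_j^2p\rangle=0$, so $X_jp\in\ker H^d_\sigma$. Part 1 now gives $I_{d-1}\subset\ker H^d_\sigma$. It also shows that $I_{2d-1}$ is spanned by $I_{d-1}\cdot\mathbb R[\mathbf X]_d$, so $\sigma$ vanishes on $I_{2d-1}$. This space contains $p-\sum_ip(\xi_i)u_i^2$ for every $p$ of degree $\le2d-1$. ∎

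**Lemma 2.4.** *If $h\in\sqrt[\mathbb R]{\operatorname{supp}Q}$, then for all large $d$ every $\sigma\in\mathcal L_{2d}(\mathbf g)$ vanishes on $h$.*

*Proof.* We have $-h^{2m}\in Q$ for some $m$. Multiplying by an even power of $h$, we find $k\ge1$ with $-h^{2^k}\in\mathcal Q_{2d}(\mathbf g)$ for all large $d$. Since $h^{2^k}$ is a square, $\langle\sigma|h^{2^k}\rangle=0$. Now apply $\langle\sigma|p\rangle^2\le\langle\sigma|1\rangle\langle\sigma|p^2\rangle$ successively to $p=h^{2^{k-1}},\dots,h^2,h$. ∎

## 3 Application to Polynomial Optimization

### 3.1 Boundary Hessian Conditions and Exactness

The BHC refer to an ambient real algebraic set $V\subset\mathbb R^n$, which accounts for the equality constraints. We require

$$\mathcal I(V)\subset\sqrt[\mathbb R]{\operatorname{supp}Q}.\tag{5}$$

This is clear if $V=\mathbb R^n$, or more generally if $\mathcal I(V)\subset Q$. It also holds if $V=\mathcal V(\mathbf h)$ with $\pm\mathbf h\subset\mathbf g$, by the Real Nullstellensatz $\mathcal I(\mathcal V(J))=\sqrt[\mathbb R]{J}$ (see [Mar08]). Put $M:=Q+\mathcal I(V)$. This quadratic module is finitely generated, and (5) gives $S\subset V$ and $\mathcal S(M)=S$.

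**Definition 3.1** (Boundary Hessian Conditions [Mar06], [Mar09]). The *BHC* hold at a minimizer $\xi$ if $\xi$ is a nonsingular point of $V$ and there are $t_1,\dots,t_m\in M$, with $m\ge0$, such that:

- the $t_i$ vanish at $\xi$ and have linearly independent differentials on $T_\xi V$, that is, they belong to a regular system of parameters;
- $df=a_1\,dt_1+\dots+a_m\,dt_m$ on $T_\xi V$, with all $a_i>0$;
- the restriction of $f$ to $W=V\cap\mathcal V(t_1,\dots,t_m)$ has positive definite Hessian at $\xi$.

The first step is the classical augmented Lagrangian, written so that the subtracted part lies in $M$. Similar modifications of the constraints are used in [HN10] and [KS19].

**Lemma 3.2.** *If the BHC hold at $\xi$, there is $q\in M$ such that $G=f-f^*-q$ satisfies $G(\xi)=0$, $\nabla G(\xi)=0$ and $\nabla^2G(\xi)\succ0$.*

*Proof.* By nonsingularity, $V$ is defined near $\xi$ by some $h_1,\dots,h_k\in\mathcal I(V)$ with independent gradients at $\xi$. For a suitable linear combination $h$ of the $h_j$, the polynomial $L=f-f^*-\sum_ia_it_i-h$ has zero value and gradient at $\xi$. Since $L=f-f^*$ on $W$, the form $\nabla^2L(\xi)$ is positive definite on $T_\xi W$.

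Let $D=\sum_ia_it_i^2+\sum_jh_j^2$. The form $\nabla^2D(\xi)$ is positive semidefinite with kernel $T_\xi W$. It thus has a positive lower bound on the compact set of unit vectors where the form $\nabla^2L(\xi)$ is $\le0$. Hence $\nabla^2(L+2cD)(\xi)\succ0$ for large $c$. Take

$$q=\sum_ia_it_i(1-ct_i)^2+h-2c\sum_jh_j^2\ \in M.$$

Then $G=L+2cD-c^2\sum_ia_it_i^3$, and the last sum vanishes to order three at $\xi$. ∎

We call $\sigma^*\in\mathcal L^{\min}_{2d}(\mathbf g)$ *generic* if $H^d_{\sigma^*}$ has the largest rank attained on this set.

**Theorem 3.3.** *Let $V$ satisfy (5). Assume that $M=Q+\mathcal I(V)$ is Archimedean, as is the case when $Q$ is, and that the BHC hold at every minimizer of $f$ on $S$. Then there are finitely many minimizers $\xi_1,\dots,\xi_r$, and the MoM relaxation is exact. More precisely, with $\rho$ the regularity of the minimizers, there is $d_0$ such that for all $d,e\ge d_0$:*

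1. $f^*_{\mathrm{MoM},d}=f^*$;
2. *for every $t<2\min(d,e)$,*
$$\mathcal L^{\min}_{2d}(\mathbf g)^{[t]}=\mathcal L^{(1)}_{2e}(\mathbf g,\pm(f-f^*))^{[t]}=\operatorname{conv}(\mathbf e_{\xi_1},\dots,\mathbf e_{\xi_r})^{[t]};$$
3. *if $\rho\le t\le d$ and $\sigma^*\in\mathcal L^{\min}_{2d}(\mathbf g)$ is generic, then $(\ker H^t_{\sigma^*})=\mathcal I(\xi_1,\dots,\xi_r)$.*

This contains [BM, th. 3.3], where the normalization $\langle\sigma|1\rangle=1$ of the middle set is left implicit.

*Proof.* Put $F=f-f^*$. For a minimizer $\xi$, the polynomial $G$ of Lemma 3.2 is positive in a punctured neighbourhood of $\xi$, and $F\ge G$ on $S$. So the minimizers are isolated. They form a non-empty compact set, which is therefore finite.

Let $G_i$ be the polynomial attached to $\xi_i$, and let $\mathfrak m_i=\mathcal I(\xi_i)$ and $I=\bigcap_i\mathfrak m_i$. Choose a basis $p_1,\dots,p_\ell$ of $I_\rho$ and put $w=\sum_jp_j^2$. The $p_j$ generate $I$ by Lemma 2.3.

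*The certificate.* For small $\varepsilon>0$, each $G_i-\varepsilon w$ has zero value, zero gradient and positive definite Hessian at $\xi_i$. By Taylor's formula it is congruent modulo $\mathfrak m_i^3$ to a positive definite quadratic form in $\mathbf X-\xi_i$, which is a sum of squares. Thus $F-\varepsilon w\equiv q_i\pmod{\mathfrak m_i^3}$ for some $q_i\in M$.

The ideals $\mathfrak m_j^3$ are pairwise comaximal, so the Chinese Remainder Theorem gives polynomials $v_i\equiv\delta_{ij}\pmod{\mathfrak m_j^3}$. Then

$$F-\varepsilon w-\sum_iv_i^2q_i\ \in\ \bigcap_j\mathfrak m_j^3=I^3.$$

Theorem 2.2 yields $\varepsilon'>0$ with

$$F-\varepsilon'w\in Q+\mathcal I(V).\tag{6}$$

By (5), (6) and Lemma 2.4, there is $d_0>\max(\rho,\deg f)$ such that

$$\langle\sigma|F\rangle\ \ge\ \varepsilon'\sum_j\langle\sigma|p_j^2\rangle\ \ge\ 0\qquad\text{for all }d\ge d_0,\ \sigma\in\mathcal L_{2d}(\mathbf g).\tag{7}$$

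*Part 1.* Inequality (7) gives $f^*_{\mathrm{MoM},d}\ge f^*$, and $\mathbf e_{\xi_1}$ attains this value.

*Part 2.* The definitions give

$$\operatorname{conv}(\mathbf e_{\xi_1},\dots,\mathbf e_{\xi_r})^{[2d]}\subset\mathcal L^{(1)}_{2d}(\mathbf g,\pm F)\subset\mathcal L^{\min}_{2d}(\mathbf g).$$

If $\sigma\in\mathcal L^{\min}_{2d}(\mathbf g)$, then (7) and (4) give $I_\rho\subset\ker H^d_\sigma$. By Lemma 2.3, $\sigma^{[2d-1]}$ is a non-negative combination of the $\mathbf e_{\xi_i}^{[2d-1]}$, and the weights sum to $\langle\sigma|1\rangle=1$. So the three sets have the same restriction to any degree $t<2d$. Apply this to both $d$ and $e$.

*Part 3.* The functional $\tau_i=\frac12(\sigma^*+\mathbf e_{\xi_i}^{[2d]})$ lies in $\mathcal L^{\min}_{2d}(\mathbf g)$, and $\ker H^d_{\tau_i}=\ker H^d_{\sigma^*}\cap\mathfrak m_i$ by (4). Maximality of the rank forces $\ker H^d_{\sigma^*}\subset\mathfrak m_i$ for every $i$. Hence $I_\rho\subset\ker H^t_{\sigma^*}\subset I$, and $I_\rho$ generates $I$. ∎

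In particular (6) gives $f-f^*\in Q+\mathcal I(V)$, which is Marshall's representation. The BHC hold for generic data of prescribed degrees [Nie14, th. 1.2], so generic exactness in the Archimedean case follows as in [BM].

### 3.2 Zero-dimensional support

The exactness theorem for finite semialgebraic sets, [BM, th. 3.1], needs no separate argument.

**Corollary 3.4.** *If $\dim\frac{\mathbb R[\mathbf X]}{\operatorname{supp}Q}=0$, the conclusions of Theorem 3.3 hold for every $f$.*

*Proof.* The set $V=\mathcal V(\operatorname{supp}Q)$ is finite, and it satisfies (5) by the Real Nullstellensatz. For large $R$, the polynomial $R-\|\mathbf X\|^2$ is positive on $V$, hence a square modulo $\mathcal I(V)$ by interpolation. So $Q+\mathcal I(V)$ is Archimedean. Every point of $V$ is nonsingular with zero tangent space, so the BHC hold with $m=0$. ∎

## 4 Examples

The first example carries out the construction of Theorem 2.2. The second shows that the range of $t$ in part 2 of Theorem 3.3 cannot be enlarged.

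**Example 4.1** (A cubic on an interval). Let $F=2X^2+X^3$ and $M=\mathcal Q(1-X^2)$. Take $p_1=X/2$, so that $w=X^2/4$, $q=\frac32X^2$, $b_{11}=2X$ and $b=16w$. Identity (2) reads

$$F-(1-4X^2)\,w=\tfrac32X^2+\big(\tfrac12X+X^2\big)^2.$$

The factor $1-4X^2$ changes sign on $[-1,1]$. On this interval $F\ge4w$ and $0\le w\le\frac14$, so

$$P_1\ \ge\ (1-w)^2(1-16w)+4w(2-w)=(1-5w)^2+4w^2(1-4w)>0.$$

Thus $N=1$ suffices in (3).

**Example 4.2** (The top degree; compare [Nie13, ex. 1.1]). Let $f=X$ and $\mathbf g=\{X,1-X\}$. The module $Q$ is Archimedean, since $1-X^2=(1-X)^2X+(1+X^2)(1-X)$. The BHC hold at the only minimizer, $0$, with $t_1=X$. The functional $\lambda$ that reads the coefficient of $X^{2d}$ is non-negative on $\mathcal Q_{2d}(\mathbf g)$. Hence, for every $d\ge1$, the functional $\mathbf e_0^{[2d]}+\lambda$ lies in $\mathcal L^{\min}_{2d}(\mathbf g)$ and differs from $\mathbf e_0$ in degree $2d$.
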